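\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[1]

\newtheorem{note}{Remark}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\er}{\tilde{\theta}}
\newcommand{\pre}{\check{\theta}}

\title{The Cost of Projection in the Recursive Least-Squares Algorithm for ARX Systems with Heavy-Tailed Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection onto a compact set containing the true parameter is usually regarded as a safeguard for the recursive least-squares (RLS) algorithm. This paper asks whether it can make the moments of the error worse.
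We consider persistently excited ARX systems whose signals are exponentially stable filters of an i.i.d.\ noise $d$ and an independent i.i.d.\ input source $e$, with moment indices $p_d>2$ and $p_e>2$.
Without projection, the normalized error converges to its Gaussian limit together with all moments of order below $p_d$.
For a compact convex set with the true parameter in its interior, projection in the norm of the information matrix preserves this property. For Euclidean projection we prove it for orders below $\min\{p_e,p_d-1\}$.
This threshold is exact for balls of any radius, provided that there are at least two parameters, the sources have full support, the noise is symmetric, the lag-one filter coefficients are constant and nonzero, and the centre avoids two hyperplanes.
Under these conditions, the Euclidean algorithm attains the asymptotic covariance of least squares if and only if $x^3\PP(|d|>x)\to0$.
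For Student noise with $2<\nu<3$ degrees of freedom, its mean square error after $k$ steps is $k^{-(\nu-1)/2+o(1)}$, against order $1/k$ without projection.
\end{abstract}

\section{Introduction}

The RLS algorithm is the standard on-line estimator for autoregressive systems with exogenous inputs (ARX systems). Its accuracy is measured against the Cram\'er--Rao lower bound (CRLB) of the Gaussian model, in two ways:

i) In the distribution sense, the normalized error should have a Gaussian limit whose covariance is the limit of the normalized bound.

ii) In the covariance sense, the second moment matrix of the normalized error should itself converge to that limit.

The second property requires control of rare large errors. The classical theory \cite{Ljung} confines the estimates to a compact set, which in a recursive algorithm means a projection at every step. Liu, Ke and Zhao \cite{LKZ} removed the projection. For Gaussian noise, they obtained the first property from eight signal moments and the second from twenty. Projection has since been removed for binary-valued observations as well \cite{LSZZ}. In both papers the objections to projection are its computational cost and the prior knowledge it needs, while for the analysis it is regarded as a help.

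This suggests that a user who knows a valid set, and can afford to project, loses nothing by doing so. Indeed, Euclidean projection onto a convex set containing the true parameter never increases the current error. We ask whether the suggestion is right: \emph{can projection destroy the asymptotic efficiency of RLS, even when the system is stable and the parameter is interior?}

It is classical that the Lyapunov function of RLS is preserved by projecting in the norm of the information matrix, and need not be preserved by Euclidean projection \cite{GS}. The weighted projection is used in online optimization for the same reason \cite{HAK}. This shows that one proof fails for Euclidean projection, but does not tell whether any accuracy is lost. Moment expansions for recursive estimators with resetting assume signal moments of all orders \cite{Ger}. Moment convergence of off-line least squares is usually derived from negative moment bounds, under smoothness conditions on the noise law \cite{FW,CI,HIY}. High-probability bounds under $p>2$ moments are given in \cite{YS}, again without projection. The effect of the constraint set and of the metric on a single projection is studied in \cite{AG,FK}. To our knowledge, the effect of repeated projection on the moments of the RLS error has not been determined.

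We determine it for persistently excited systems driven, through exponentially stable filters, by an i.i.d.\ noise $d$ and an independent i.i.d.\ input source $e$. Let $p_d,p_e\in(2,\infty]$ be the suprema of the orders of their finite moments. The constraint set is compact and convex, with the true parameter in its interior. There are three findings.

i) Without projection, or with the weighted projection, all moments of the normalized error of order $q<p_d$ converge to their Gaussian values, whatever $p_e$ is.

ii) With Euclidean projection, the moment of order $q$ converges if $q<p_e$ and $x^{q+1}\PP(|d|>x)\to0$.

iii) Suppose that there are at least two parameters, the set is a ball, the sources have full support, the noise is symmetric, the lag-one filter coefficients are constant and nonzero, and the centre of the ball avoids two hyperplanes. Then the noise condition in ii) is necessary, and convergence fails for all $q>p_e$.

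In the setting of iii), Euclidean projection therefore costs exactly one moment of the noise. It also makes the algorithm sensitive to the tails of the input. With Gaussian noise, as in \cite{LKZ}, the critical order falls from $\infty$ to $p_e$. With $2<p_d<3$, efficiency in the covariance sense holds without projection and fails with it. For non-Gaussian noise, the word efficiency always refers here to the Gaussian CRLB, which gives the asymptotic covariance of least squares.

The loss comes from a single outlier. A noise value of size $J$ at a time $j\ll J$ throws the estimate to the boundary. The next regressor has size $J$ and identifies one linear combination of the parameters almost exactly. RLS corrects that combination, and the projection then spoils it. The information matrix has nevertheless recorded the weight $J^2$, so the error survives for about $J^2$ steps. To be felt at time $k$, an outlier needs size $\sqrt k$, and it may occur at any of about $\sqrt k$ times. This last factor is the lost moment.

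Section \ref{sec2} describes the system and the three algorithms. Section \ref{sec3} proves the results, and Section \ref{sec4} lists what remains open. Standard tools are collected in the appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$. We write $I_{\mathcal A}$ for an indicator and $\E[X;\mathcal A]=\E[XI_{\mathcal A}]$. The letter $C$ denotes deterministic constants that do not depend on time indices. A sequence of events is \emph{negligible} if its probabilities are $O(k^{-s})$ for every $s$.

\section{Problem Formulation}\label{sec2}

The ARX system is $A(z)y_k=B(z)u_k+d_k$, $k\ge1$, with $y_k=0$ for $k\le0$ and $u_k=0$ for $k<0$. Here $z$ is the backward shift, $A(z)=1+a_1z+\dots+a_mz^m$ and $B(z)=b_1z+\dots+b_nz^n$. Equivalently,
\[
y_k=\phi_k^T\theta+d_k,\qquad \phi_k=[-y_{k-1},\dots,-y_{k-m},u_{k-1},\dots,u_{k-n}]^T,
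\]
where $\theta=[a_1,\dots,a_m,b_1,\dots,b_n]^T$. The case $n=0$ is allowed.

\begin{assum}\label{as1}
The vectors $\xi_k=[d_k,e_k]^T$, $k\ge0$, are independent copies of $\xi=[d,e]^T$. The scalars $d$ and $e$ are independent with zero means, $\delta_d^2\triangleq\E d^2>0$, and
\[
p_d\triangleq\sup\{p:\E|d|^p<\infty\}>2,\qquad p_e\triangleq\sup\{p:\E|e|^p<\infty\}>2 .
\]
\end{assum}

\begin{assum}\label{as2}
i) (Stable filters) There are deterministic $w_k$, $F_{k,j}$ and $\rho\in(0,1)$ such that
\begin{equation}\label{filter}
\phi_k=w_k+\sum_{j=0}^{k-1}F_{k,j}\xi_j,\qquad \|w_k\|\le C,\quad \|F_{k,j}\|\le C\rho^{k-j}.
\end{equation}

ii) (Persistent excitation) The limit $R\triangleq\lim_k k^{-1}\sum_{l=1}^k\E[\phi_l\phi_l^T]$ exists and is positive definite.
\end{assum}

\begin{assum}\label{as3}
The set $D\subset\mathbb R^{m+n}$ is compact and convex, and contains the closed ball of some radius $r_0>0$ around $\theta$. The initial values $\hat\theta_0\in D$ and $P_0\succ0$ are deterministic.
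\end{assum}

\begin{note}
Assumption \ref{as2} is the signal model of \cite{Ljung,LKZ}, with the noise listed as a separate source. It allows reference signals and time-varying linear feedback. Unlike \cite{LKZ}, we require identically distributed sources and exponentially decaying filters. On the other hand, the noise need not be Gaussian, and little more than finite variances is assumed.
\end{note}

We study the recursion
\begin{align*}
P_k^{-1}&=P_{k-1}^{-1}+\phi_k\phi_k^T,\\
\hat\theta_k&=\Pi_k\big(\hat\theta_{k-1}+P_k\phi_k(y_k-\phi_k^T\hat\theta_{k-1})\big),
\end{align*}
with three choices of $\Pi_k$:

(U) no projection, $\Pi_k(x)=x$;

(W) weighted projection, $\Pi_k(x)=\arg\min_{\vartheta\in D}(x-\vartheta)^TP_k^{-1}(x-\vartheta)$;

(E) Euclidean projection, $\Pi_k(x)=\arg\min_{\vartheta\in D}\|x-\vartheta\|$.

The three algorithms use the same data and initial values, and superscripts distinguish them when necessary. Let $\er_k=\hat\theta_k-\theta$. The error before projection is
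\[
\pre_k\triangleq\er_{k-1}+P_k\phi_k(d_k-\phi_k^T\er_{k-1}),
\]
and the projection \emph{acts} at time $k$ if $\er_k\ne\pre_k$. For each algorithm,
\begin{equation}\label{info}
P_k^{-1}\pre_k=P_{k-1}^{-1}\er_{k-1}+\phi_kd_k .
\end{equation}

\begin{defn}\label{def}
Let $q>0$ and $Z\sim\mathcal N(0,\delta_d^2R^{-1})$. An algorithm is \emph{efficient of order $q$} if
\[
\sqrt k\,\er_k\xrightarrow{d}Z\qquad\text{and}\qquad \E\|\sqrt k\,\er_k\|^q\to\E\|Z\|^q .
\]
\end{defn}

By Lemma \ref{ui}, efficiency of order $2$ means that $\sqrt k\,\er_k\xrightarrow{d}Z$ and $k\E[\er_k\er_k^T]\to\delta_d^2R^{-1}$. These are the two senses of efficiency in \cite{LKZ}.

The next assumption is used only for the lower bounds.

\begin{assum}\label{as4}
The dimension $m+n$ is at least $2$, and $D$ is a ball with centre $\theta+c$ and radius $r>\|c\|$. The law of $d$ is symmetric with support $\mathbb R$. The matrix $F_{k+1,k}=[\psi_d,\psi_e]$ is the same for all $k\ge1$.
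\end{assum}

\begin{note}\label{example}
Let $m,n\ge1$, let $A(z)\ne0$ for $|z|\le1$, and let $u_k=e_k$ with $\E e^2>0$. Then Assumption \ref{as2} holds, and $-\psi_d$ and $\psi_e$ are the coordinate vectors of $a_1$ and $b_1$. The conditions $c^T\psi_d\ne0$ and $c^T\psi_e\ne0$ used below then say that the centre of the ball does not have exactly the true value of $a_1$, respectively $b_1$.
\end{note}

Put $\F_k=\sigma(\xi_0,\dots,\xi_k)$, so that $\phi_k$ and $P_k$ are $\F_{k-1}$-measurable. Define
\[
S_k\triangleq\sum_{l=1}^k\phi_ld_l,\qquad h_k\triangleq\phi_k^TP_k\phi_k\in[0,1),\qquad \mu\triangleq\lambda_{\min}(R)/2 .
\]
By \eqref{filter}, $\sup_k\E\|\phi_k\|^p<\infty$ for $0<p<\min\{p_d,p_e\}$, and
\begin{equation}\label{trace}
\E[\tr P_k^{-1}\mid\omega]\le C(k+\|\omega\|^2)\qquad\text{for }\omega=d_j,\ e_j\text{ or }\xi_j .
\end{equation}
Since $1-h_l=\det P_{l-1}^{-1}/\det P_l^{-1}$, we also have
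\begin{equation}\label{logdet}
\sum_{l=1}^kh_l\le\log\frac{\det P_k^{-1}}{\det P_0^{-1}}\le C\log(2+\tr P_k^{-1}).
\end{equation}

\section{Main results}\label{sec3}

The argument has four parts.

i) We bound the tail probabilities of the information matrix.

ii) We establish the efficiency of algorithms U and W, which serves as the benchmark.

iii) We bound the time after which the Euclidean projection stops acting, and deduce a sufficient condition for the efficiency of algorithm E.

iv) We show that a single projection onto a ball has a lasting effect, and deduce that this condition is sharp.

\subsection{Tail probabilities of the information matrix}

Let $\chi_l=[\phi_l^T,d_l]^T$, $\Sigma_k=\sum_{l=1}^k\chi_l\chi_l^T$ and $Q=\operatorname{diag}(R,\delta_d^2)$, so that $\E\Sigma_k/k\to Q$. A time $k$ is called \emph{$\eta$-regular} if
\[
\max_{l\le k}\|\Sigma_l-lQ\|\le\eta k .
\]
The next lemma says that the information matrix is very rarely small, and that irregularity requires a large source value. Its proof combines truncation in the manner of \cite{FN} with a standard splitting into residue classes, also used in \cite{YS}.

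\begin{lem}\label{gram}
Let Assumptions \ref{as1}--\ref{as3} hold.

i) The events $\{\|P_k\|>1/(\mu k)\}$ are negligible. Hence $\sup_k\E\|kP_k\|^s<\infty$ for every $s>0$.

ii) For all $\eta,s>0$ there is $\delta>0$ such that
\[
\PP\Big(k\text{ is not $\eta$-regular},\ \max_{0\le j\le k}\|\xi_j\|^2\le\delta k\Big)=O(k^{-s}).
\]
Hence $\PP(k\text{ is not $\eta$-regular})=O(k^{1-p/2})$ for $2<p<\min\{p_d,p_e\}$.
\end{lem}

\begin{proof}
Fix such a $p$ and $\gamma\in(0,1)$ with $(1-\gamma)p/2>1$, and put $\ell=\lceil k^{\gamma/2}\rceil$. Call an index $j\in[0,k]$ large if $\|\xi_j\|^2>k^{1-\gamma}$. The vector $\chi_l$ has a representation of the form \eqref{filter}, with $j$ running up to $l$. Delete from it the terms for which $j$ is large or $j\le l-\ell$. Call the result $\chi_l'$, and let $\Sigma_l'=\sum_{i\le l}\chi_i'(\chi_i')^T$. Uniformly in $l\le k$,
\[
\|\chi_l'\|^2\le Ck^{1-\gamma},\qquad \E\|\chi_l'\|^2\le C,\qquad \E\|\chi_l-\chi_l'\|^2=o(1).
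\]
In particular, $\max_{l\le k}\|\E\Sigma_l'-lQ\|=o(k)$.

The vectors $\chi_l'$ in one residue class modulo $\ell$ are independent. Each entry of $\chi_l'(\chi_l')^T$ has absolute value and variance at most $Ck^{1-\gamma}$. By Lemma \ref{bern}, a partial sum of such entries within one class deviates from its mean by a fixed multiple of $k/\ell$ with probability at most $2\exp(-k^\gamma/(C\ell))$. Take a union bound over entries, classes and partial sums. For each $\varepsilon>0$ we obtain, outside negligible events,
\begin{equation}\label{trunc}
\max_{l\le k}\|\Sigma_l'-lQ\|\le\varepsilon k .
\end{equation}

The probability of having at least $K$ large indices is at most $[(k+1)\PP(\|\xi\|^2>k^{1-\gamma})]^K$. Given $s$, fix $K$ so that this is $O(k^{-s})$. Moreover, $\max_{j\le k}\|\xi_j\|\le\rho^{-\ell/2}$ outside negligible events. Thus, with probability $1-O(k^{-s})$, there are fewer than $K$ large indices, \eqref{trunc} holds, and
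\begin{equation}\label{diff}
\|\chi_l-\chi_l'\|\le C\rho^{\ell/2}+C\sum_{j\text{ large},\ 0\le l-j<\ell}\rho^{l-j}\|\xi_j\|,\qquad l\le k .
\end{equation}
We work on this event.

i) The sum in \eqref{diff} is empty except for at most $K\ell$ values of $l$. These values contribute at most $CK\ell k^{1-\gamma}=o(k)$ to $\Sigma_k'$. Dropping them from $\Sigma_k$ gives $\Sigma_k\succeq kQ-(\varepsilon k+o(k))I$. With $\varepsilon=\mu/2$, the upper left block yields $\lambda_{\min}(P_k^{-1})\ge\mu k$ for large $k$. The moment bound follows because $\|P_k\|\le\|P_0\|$.

ii) If all $\|\xi_j\|^2\le\delta k$, then \eqref{diff} gives $\sum_{l\le k}\|\chi_l-\chi_l'\|^2\le CK\delta k+o(1)$. Take $\varepsilon=\eta/2$. By \eqref{trunc}, $\sum_{l\le k}\|\chi_l'\|^2\le Ck$. If $\delta$ is small enough, the Cauchy--Schwarz inequality gives $\max_{l\le k}\|\Sigma_l-\Sigma_l'\|\le\eta k/2$ for large $k$, so $k$ is $\eta$-regular. The last assertion follows from $\PP(\|\xi\|^2>\delta k)=O(k^{-p/2})$.
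\end{proof}

\subsection{Asymptotic efficiency without projection and with weighted projection}

Define $V_k\triangleq\er_k^TP_k^{-1}\er_k$ and $\check V_k\triangleq\pre_k^TP_k^{-1}\pre_k$. For algorithms U and W we have $V_k\le\check V_k$, because $\Pi_k$ fixes $\theta$ and is nonexpansive in the norm defined by $P_k^{-1}$. The following is a moment version of the classical Lyapunov estimate for least squares \cite{LW,CG}.

\begin{lem}\label{lyap}
Under Assumptions \ref{as1}--\ref{as3}, algorithms U and W satisfy
\[
\Big\|\max_{1\le l\le k}\check V_l\Big\|_{L^{p/2}}\le C\log(k+1),\qquad 2\le p<p_d .
\]
\end{lem}

\begin{proof}
Let $g_l=\phi_l^T\er_{l-1}$. Expanding the quadratic form gives
\begin{align}
\check V_l&=V_{l-1}+d_l^2-(1-h_l)(d_l-g_l)^2\nonumber\\
&=V_{l-1}-(1-h_l)g_l^2+2(1-h_l)g_ld_l+h_ld_l^2 .\label{Vrec}
\end{align}
Since $(1-h_l)\phi_l^TP_{l-1}\phi_l=h_l$, we have $(1-h_l)g_l^2\le V_{l-1}\le V_0+\sum_{1\le i<l}d_i^2$. Hence $G_k\triangleq\sum_{l\le k}(1-h_l)g_l^2$ belongs to $L^{p/2}$. Summing \eqref{Vrec} shows that both $G_k$ and $\max_{l\le k}\check V_l$ are at most
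\[
X\triangleq V_0+2\max_{l\le k}\Big|\sum_{i=1}^l(1-h_i)g_id_i\Big|+\sum_{l=1}^kh_ld_l^2 .
\]
By \eqref{trace} and \eqref{logdet}, $\|\sum_{l\le k}h_l\|_{L^{p/2}}\le C\log(k+1)$. Lemma \ref{burk} now gives
\[
\|X\|_{L^{p/2}}\le C\log(k+1)+C\|G_k\|_{L^{p/2}}^{1/2}<\infty .
\]
As $G_k\le X$, it follows that $\|X\|_{L^{p/2}}\le C\log(k+1)$.
\end{proof}

\begin{thm}\label{thmU}
Under Assumptions \ref{as1}--\ref{as3}, algorithms U and W are efficient of every order $q<p_d$. Algorithm U is not efficient of any order $q>p_d$.
\end{thm}

\begin{proof}
\emph{Algorithm U.} By \eqref{info}, $\er_k=P_k(P_0^{-1}\er_0+S_k)$. Lemma \ref{gram} gives $P_k^{-1}/k\to R$ in probability, and $\sup_l\E\|\phi_ld_l\|^p<\infty$ for some $p>2$. Lemma \ref{clt} therefore gives $\sqrt k\,\er_k\xrightarrow{d}Z$. By Lemma \ref{ui}, it remains to bound $\sqrt k\,\er_k$ in $L^q$ for every $q\in[2,p_d)$. Fix $p\in(q,p_d)$.

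Let $\Omega_k=\{\sum_{l\le k}\|\phi_l\|^2\le C_1k\}$. For $C_1$ large, $\PP(\Omega_k^{\mathrm c})$ decays at least as a power of $k$, by Lemma \ref{gram} ii). On $\Omega_k$,
\[
S_k=\sum_{l=1}^k\phi_ld_l\,I_{\{\sum_{i\le l}\|\phi_i\|^2\le C_1k\}} .
\]
The indicators are predictable, so the right side has $L^p$ norm $O(\sqrt k)$ by Lemma \ref{burk}. H\"older's inequality and Lemma \ref{gram} i) then bound $\sqrt k\,\er_kI_{\Omega_k}$ in $L^q$. On the complement we use $k\|\er_k\|^2\le\|kP_k\|V_k$. With $2/s=1/q-1/p$, Lemmas \ref{gram} and \ref{lyap} give
\[
\|\sqrt k\,\er_kI_{\Omega_k^{\mathrm c}}\|_{L^q}\le\|kP_k\|_{L^{s/2}}^{1/2}\,\|V_k\|_{L^{p/2}}^{1/2}\,\PP(\Omega_k^{\mathrm c})^{1/s}\to0 .
\]

Now let $q>p_d$. The error $\er_k$ is the sum of $P_k\phi_kd_k$ and an $\F_{k-1}$-measurable vector. Thus $\E\|\er_k\|^q=\infty$ whenever $\PP(\phi_k\ne0)>0$, which holds for infinitely many $k$.

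\emph{Algorithm W.} If the projection acts at time $l$, then $\|\pre_l\|>r_0$. Hence either $\|P_l\|>1/(\mu l)$ or $\check V_l^W>\mu r_0^2l$. By Lemmas \ref{gram} and \ref{lyap}, the projection acts in $[2^i,2^{i+1})$ with probability $O((i+1)2^{-i})$. It therefore acts only finitely often, almost surely. Put
\[
\Gamma\triangleq\sup\big\{(V_l^W)^{1/2}+(V_l^U)^{1/2}:\text{the projection acts at }l\big\},\qquad\sup\emptyset=0 .
\]
For $2\le q<p<p_d$, H\"older's inequality on each dyadic interval gives
\[
\E\Gamma^q\le C\sum_{i\ge0}(i+1)^{q/2}\big((i+1)2^{-i}\big)^{1-q/p}<\infty .
\]
By \eqref{info}, the vector $\Delta_k=P_k^{-1}(\er_k^W-\er_k^U)$ starts from zero and changes only when the projection acts. It is thus eventually constant, and $\sqrt kP_k\Delta_k\to0$ in probability. If $l$ is the last time up to $k$ at which the projection acts, then $P_k\preceq P_l$ gives
\[
\sqrt k\,\|\er_k^W-\er_k^U\|=\sqrt k\,\|P_k\Delta_l\|\le\|kP_k\|^{1/2}\|P_l^{1/2}\Delta_l\|\le\|kP_k\|^{1/2}\Gamma .
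\]
The right side is bounded in $L^q$ for every $q<p_d$. The efficiency of W now follows from that of U.
\end{proof}

\subsection{Asymptotic efficiency with Euclidean projection}

The Euclidean projection can increase $V_k$, so Lemma \ref{lyap} is not available. We replace it by a deterministic statement, a quantitative form of the averaging argument behind the ODE method \cite{Ljung77}.

\begin{lem}\label{ode}
Let Assumptions \ref{as1}--\ref{as3} hold. For every $\varepsilon>0$ there are $\eta\in(0,1]$ and $k_0\ge1$ such that $\|\er_k^E\|\le\varepsilon$ whenever $k\ge k_0$ is $\eta$-regular.
\end{lem}

\begin{proof}
Let $K\ge2$ be an integer, and put $\eta=\min\{\mu,1\}/K^2$ and $k_0=K^2$. Let $k\ge k_0$ be $\eta$-regular. For $1\le t\le K$ put $l_t=\lfloor tk/K\rfloor$, and for $t<K$ let $\Lambda_t$ be the set of integers in $(l_t,l_{t+1}]$. The constants below do not depend on $K$, $t$ or $k$.

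For $l\in\Lambda_t$, regularity gives $\lambda_{\min}(P_l^{-1})\ge\mu tk/K$ and $\|P_l^{-1}-(tk/K)R\|\le Ck/K$. Using regularity also at the two ends of $\Lambda_t$, we obtain
\begin{equation}\label{block}
P_l=\frac K{tk}\big(R^{-1}+O(1/t)\big),\qquad\sum_{l\in\Lambda_t}\chi_l\chi_l^T=\frac kK\big(Q+O(1/K)\big).
\end{equation}
Let $\zeta_l=P_l\phi_l(d_l-\phi_l^T\er_{l-1})$. The errors are bounded because $D$ is compact, so \eqref{block} gives $\sum_{l\in\Lambda_t}\|\zeta_l\|\le C/t$. The projection is nonexpansive and fixes both $\theta$ and $\hat\theta_{l-1}$. Hence
\[
\|\er_l-\er_{l-1}\|\le\|\zeta_l\|,\qquad\|\er_l\|^2\le\|\er_{l-1}\|^2+2\er_{l-1}^T\zeta_l+\|\zeta_l\|^2 .
\]
The first inequality shows that $\er_{l-1}=\er_{l_t}+O(1/t)$ on $\Lambda_t$. By \eqref{block}, it follows that $\sum_{l\in\Lambda_t}\zeta_l=-\er_{l_t}/t+O(1/t^2)$. Summing the second inequality over $\Lambda_t$ gives
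\[
\|\er_{l_{t+1}}\|^2\le(1-2/t)\|\er_{l_t}\|^2+C/t^2\le(1-1/t)\|\er_{l_t}\|^2+C/t^2 .
\]
Multiply by $t$ and sum over $1\le t<K$. This yields $(K-1)\|\er_k\|^2\le C(1+\log K)$, and it suffices to take $K$ large.
\end{proof}

\begin{thm}\label{thmE}
Let Assumptions \ref{as1}--\ref{as3} hold, let $0<q<p_e$, and suppose that
\begin{equation}\label{tail}
\lim_{x\to\infty}x^{q+1}\PP(|d|>x)=0 .
\end{equation}
Then $\E\|\sqrt k(\er_k^E-\er_k^U)\|^q\to0$, and algorithm E is efficient of order $q$.
\end{thm}

\begin{proof}
Put $\beta=\mu r_0^2/9$. Call a time $l$ \emph{good} if $\|P_l\|\le1/(\mu l)$ and $V_l^U\le\beta l$. Every $1$-regular time $t$ has $\|P_t^{-1}\|\le Ct$. By Lemma \ref{ode}, we can thus fix $\eta\le1$ and $k_0$ such that $V_t^E\le\beta t$ at every $\eta$-regular time $t\ge k_0$. Call these times \emph{regular}. Finally, call $k$ \emph{settled} if there is a regular $t\le k$ such that all times in $[t,k]$ are good. This event belongs to $\F_k$.

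\emph{Step 1: the projection stops acting.} Suppose that $t$ is regular and all times in $[t,k]$ are good. Let $\Delta=P_t^{-1}(\er_t^E-\er_t^U)$. Then $\|P_t^{1/2}\Delta\|\le2\sqrt{\beta t}$, and so $\|\Delta\|\le Ct$. Let $l\in(t,k]$, and suppose that the projection has not acted in $(t,l)$. By \eqref{info}, $\pre_l^E=\er_l^U+P_l\Delta$. Therefore
\[
\|\pre_l^E\|\le\|P_l\|^{1/2}\big(\sqrt{\beta l}+2\sqrt{\beta t}\big)\le r_0 ,
\]
and the projection does not act at $l$ either. By induction,
\begin{equation}\label{close}
\|\er_k^E-\er_k^U\|=\|P_k\Delta\|\le Ct/k .
\end{equation}

\emph{Step 2: a recursive inequality.} Condition \eqref{tail} implies $p_d\ge q+1$. We may therefore fix $p$ with $\max\{2,q\}<p<\min\{p_d,p_e\}$. Lemma \ref{gram} i), together with Lemma \ref{lyap} applied on dyadic intervals, gives
\begin{equation}\label{good}
\PP(\text{some }l\ge k\text{ is not good})\le C\Big(\frac{\log(k+1)}k\Big)^{p/2}=o(k^{-q/2}).
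\end{equation}
Let $\pi_k=\PP(k\text{ is not settled})$, with $\pi_0=1$. Take $\delta$ from Lemma \ref{gram} ii) with $s=p/2$, and put $\gamma=(p-q)/4$. Each of the following events has probability $o(k^{-q/2})$:
\begin{itemize}
\item $k$ is not good;
\item $k$ is not regular, although $\max_{j\le k}\|\xi_j\|^2\le\delta k$;
\item $\|\xi_j\|^2>\delta k$ for some $j\le k^\gamma$;
\item $\|P_l\|>1/(\mu l)$ for some $l\ge k^\gamma$.
\end{itemize}
Suppose that none of them occurs and that $k$ is not settled. A good and regular time is settled, so $k$ is not regular. Hence $\|\xi_j\|^2>\delta k$ for some $j\in(k^\gamma,k]$. Either $j-1$ is not settled, or some $l\in[j,k]$ is not good. The first alternative is independent of $\xi_j$, and the second forces $V_l^U>\beta j$. Consequently
\begin{equation}\label{rec}
\pi_k\le o(k^{-q/2})+Ck^{-p/2}\sum_{j=0}^{k-1}\pi_j+H_k,
\end{equation}
where
\[
H_k\triangleq\sum_{j=1}^k\PP\Big(\|\xi_j\|^2>\delta k,\ \max_{j\le l\le k}V_l^U>\beta j\Big).
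\]

\emph{Step 3: the effect of one large value.} Write $V=V^U$ and let $k\ge2$. By \eqref{Vrec}, the process $V_l-\delta_d^2\sum_{j<i\le l}h_i$, $l\ge j$, is a supermartingale. Stopping it when $V_l$ first exceeds $\beta j$ gives
\[
\beta j\,\PP\Big(\max_{j\le l\le k}V_l>\beta j\Bigm|\xi_j\Big)\le\E[V_j\mid\xi_j]+\delta_d^2\,\E\Big[\sum_{i=1}^kh_i\Bigm|\xi_j\Big].
\]
The last term is at most $C\log(k+\|\xi_j\|^2)$, by \eqref{trace}, \eqref{logdet} and Jensen's inequality. By \eqref{info} and $P_j\preceq P_{j-1}$, we have $V_j\le2V_{j-1}+2h_jd_j^2$. Both $V_{j-1}$ and $h_j$ are independent of $\xi_j$. Lemma \ref{lyap} gives $\E V_{j-1}\le C\log k$, and Lemma \ref{gram} gives
\[
\E h_j\le\frac{\E\|\phi_j\|^2}{\mu j}+\PP\Big(\|P_j\|>\frac1{\mu j}\Big)\le\frac Cj .
\]
Since a probability is at most one, we obtain
\[
\PP\Big(\max_{j\le l\le k}V_l>\beta j\Bigm|\xi_j\Big)\le\frac{C\log(k+\|\xi_j\|^2)}j+C\min\Big\{1,\frac{d_j^2}{j^2}\Big\}.
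\]
The $\xi_j$ have a common law, and $\sum_{j\ge1}\min\{1,x^2/j^2\}\le2|x|$. Hence
\[
H_k\le C\,\E\big[\log k\,\log(k+\|\xi\|^2)+|d|\,;\ \|\xi\|^2>\delta k\big].
\]
The logarithmic term contributes $O(k^{-p/2}\log^2k)$. The other term contributes at most
\[
C\,\E|d|\;\PP(e^2>\delta k/2)+C\,\E[|d|;\,d^2>\delta k/2].
\]
Condition \eqref{tail} gives $\E[|d|;|d|>x]=o(x^{-q})$. Thus $H_k=o(k^{-q/2})$.

\emph{Step 4: conclusion.} Since $p>\max\{2,q\}$, we have $k^{(q-p)/2}\sum_{j=1}^kj^{-q/2}\to0$. Therefore \eqref{rec} implies
\[
(k+1)^{q/2}\pi_k\le o(1)\Big(1+\max_{0\le j<k}(j+1)^{q/2}\pi_j\Big).
\]
The left side is bounded, by induction, and hence tends to zero.

Let $\tau$ be the first regular time from which on all times are good, with $\tau=\infty$ if there is none. By \eqref{good},
\[
\PP(\tau>k)\le\pi_k+o(k^{-q/2})=o(k^{-q/2}).
\]
Use \eqref{close} on $\{\tau\le k\}$ and the boundedness of $\er_k^E$ on $\{\tau>k\}$. This gives
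\[
\E\|\sqrt k(\er_k^E-\er_k^U)\|^q\le Ck^{-q/2}\,\E\big[\min\{\tau,k\}^q\big]+C\,\E\big[\|\sqrt k\,\er_k^U\|^q;\tau>k\big].
\]
The first expectation equals $\int_0^kqx^{q-1}\PP(\tau>x)\,dx=o(k^{q/2})$. The second tends to zero by the uniform integrability obtained in Theorem \ref{thmU}. The efficiency of E now follows from that of U.
\end{proof}

\begin{note}
Condition \eqref{tail} always holds for $q=1$. Algorithm E is therefore always efficient in the distribution sense under Assumptions \ref{as1}--\ref{as3}. The loss proved next cannot be seen in the limit law.
\end{note}

\subsection{Loss of efficiency under projection onto a ball}

In this subsection $\er_k=\er_k^E$. Under Assumption \ref{as4} the projection is explicit:
\[
\er_k=\lambda_k\pre_k+(1-\lambda_k)c,\qquad\lambda_k\triangleq\min\{1,\ r/\|\pre_k-c\|\}.
\]
A lower bound must exclude the possibility that later projections undo the effect of an earlier one. The following pathwise inequality does this.

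\begin{lem}\label{memory}
Under Assumption \ref{as4}, for all $1\le t\le k$,
\[
c^TP_k^{-1}\er_k\ge(1-\lambda_t)(c^T\phi_t)^2-|c^TP_0^{-1}\er_0|-2\max_{l\le k}|c^TS_l| .
\]
\end{lem}

\begin{proof}
Let $M=|c^TP_0^{-1}\er_0|+\max_{l\le k}|c^TS_l|$ and $Y_l=c^TP_l^{-1}\er_l-c^TS_l+M$. By \eqref{info}, for $1\le l\le k$,
\begin{align*}
Y_l&=\lambda_lY_{l-1}+(1-\lambda_l)\big(c^TP_l^{-1}c-c^TS_l+M\big)\\
&\ge\lambda_lY_{l-1}+(1-\lambda_l)\,c^TP_l^{-1}c .
\end{align*}
Since $Y_0\ge0$, all $Y_l$ are nonnegative. For $l\ge t$ we have $c^TP_l^{-1}c\ge(c^T\phi_t)^2$. Thus $Y_t\ge(1-\lambda_t)(c^T\phi_t)^2$, and the same lower bound passes from $Y_{l-1}$ to $Y_l$ for every $l>t$. Taking $l=k$ proves the lemma.
\end{proof}

\begin{thm}\label{thmL}
Under Assumptions \ref{as1}--\ref{as4}, there is $\kappa>0$ such that the following hold for all large $k$.

i) If $c^T\psi_d\ne0$, then
\[
\PP(\|\er_k^E\|\ge\kappa)\ge\kappa\sqrt k\;\PP(|d|>\sqrt k).
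\]

ii) If $c^T\psi_e\ne0$ and the law of $e$ has support $\mathbb R$, then
\[
\PP(\|\er_k^E\|\ge\kappa)\ge\kappa\,\PP(|e|>\sqrt k).
\]
\end{thm}

\begin{proof}
Write $(\omega_j,\psi)=(d_j,\psi_d)$ in case i) and $(\omega_j,\psi)=(e_j,\psi_e)$ in case ii). Let $\alpha_k=\PP(|\omega_1|>\sqrt k)$ and $r_1=|c^T\psi|/\|\psi\|>0$. Define $r_2>0$ by $r+3r_2=(r^2+r_1^2)^{1/2}$.

\emph{Step 1: aiming the update.} Let $v_j=P_j\phi_j/\|P_j\phi_j\|$ when $\phi_j\neq0$. For $K\ge1$ and $\varepsilon>0$, let $\mathcal A_j\in\F_{j-1}$ be the event that $\|\phi_j\|$ and all eigenvalues of $jP_j$ lie in $[1/K,K]$, and that $|\psi^Tv_j|\le\varepsilon$. We claim that there are $K$ and a set $\mathcal J\subset\{2,3,\dots\}$ of positive lower density such that
\begin{equation}\label{aim}
\inf_{j\in\mathcal J}\PP(\mathcal A_j)>0\qquad\text{for every }\varepsilon>0 .
\end{equation}

As $m+n\ge2$, there is a unit vector $f$ orthogonal to $\psi$. The numbers $\E(f^T\phi_j)^2$ are bounded, and their Ces\`aro limit is at least $2\mu$. They therefore exceed $\mu$ on a set $\mathcal J$ of positive lower density. Moments of some order $p>2$ are bounded, so H\"older's inequality gives $a>0$ with $\PP(|f^T\phi_j|\ge a)\ge2a$ for $j\in\mathcal J$.

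For $j\ge2$ write $\phi_j=\psi\omega_{j-1}+\phi_j^-$. The pair $(\phi_j^-,P_{j-1})$ is independent of $\omega_{j-1}$, and $f^T\phi_j^-=f^T\phi_j$. Remove finitely many elements from $\mathcal J$. By Markov's inequality and Lemma \ref{gram}, there is then $K_1$ such that, for $j\in\mathcal J$, with probability at least $a$,
\[
|f^T\phi_j^-|\ge a,\qquad\|\phi_j^-\|\le K_1,\qquad K_1^{-1}I\preceq jP_{j-1}\preceq K_1I .
\]
On this event, $\omega^*\triangleq-\psi^TP_{j-1}\phi_j^-/(\psi^TP_{j-1}\psi)$ is bounded in absolute value by a constant $K_2$. Suppose also that $|\omega_{j-1}-\omega^*|\le\varepsilon'\le1$. Then $\|\phi_j\|$ and the eigenvalues of $jP_j$ lie in $[1/K,K]$, for a constant $K$ independent of $\varepsilon'$. Moreover, $P_j\phi_j$ is a positive multiple of $P_{j-1}\phi_j$, and
\[
\psi^TP_{j-1}\phi_j=(\omega_{j-1}-\omega^*)\,\psi^TP_{j-1}\psi .
\]
Hence $|\psi^Tv_j|\le C\varepsilon'$. Full support and compactness give $\inf_{|x|\le K_2}\PP(|\omega_1-x|\le\varepsilon')>0$, which proves \eqref{aim}.

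\emph{Step 2: reaching the boundary.} Define the oblique projection
\[
T_j\triangleq I-\frac{P_j\psi\psi^T}{\psi^TP_j\psi}.
\]
Since $\psi^TT_j=0$, we have $\|T_jc-c\|\ge r_1$. On $\mathcal A_j$, choose an $\F_{j-1}$-measurable sign $\sigma_j$ with $\sigma_jv_j^T(T_jc-c)\ge0$. Then
\begin{equation}\label{pyth}
\|T_jc-c+r\sigma_jv_j\|\ge(r^2+r_1^2)^{1/2}=r+3r_2 .
\end{equation}
Suppose that $\mathcal A_j$ occurs and that $\sigma_jd_j\ge j/\varepsilon$. With constants independent of $j$ and $\varepsilon$,
\[
\pre_j-c=d_jP_j\phi_j+O(1),\qquad\|d_jP_j\phi_j\|\ge1/(K^2\varepsilon).
\]
For small $\varepsilon$ the projection acts, and $\er_j=c+r\sigma_jv_j+O(\varepsilon)$. Also $\|T_j\|\le C$ and $T_jv_j=v_j+O(\varepsilon)$. By \eqref{pyth}, we can fix $\varepsilon\in(0,1)$ so small that
\begin{equation}\label{out}
\|T_j\er_j-c\|\ge r+2r_2 .
\end{equation}

Let $\mathcal J_k=\mathcal J\cap[2,\varepsilon\sqrt k]$ in case i), and $\mathcal J_k=\{\min\mathcal J\}$ in case ii). For $j\in\mathcal J_k$ put
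\[
\mathcal B_j=\mathcal A_j\cap\{\sigma_jd_j\ge j/\varepsilon\}\cap\{|\omega_j|>\sqrt k\}.
\]
In case i), $\mathcal B_j=\mathcal A_j\cap\{\sigma_jd_j>\sqrt k\}$, and symmetry gives $\PP(\mathcal B_j)=\PP(\mathcal A_j)\alpha_k/2$. In case ii), $\PP(\mathcal B_j)=\PP(\mathcal A_j)\PP(d\ge j/\varepsilon)\alpha_k$ with $j$ fixed. In both cases there is $\kappa_1>0$ such that $\PP(\mathcal B_j)\ge2\kappa_1\alpha_k$ for all $k$ and all $j\in\mathcal J_k$.

\emph{Step 3: the harmful projection.} Let $k$ be large, so that $j\le\sqrt k$ and $j+1\le k$ for $j\in\mathcal J_k$. On $\{|\omega_j|>\sqrt k\}$,
\begin{align*}
\E\big[\|\phi_{j+1}-\psi\omega_j\|^2+d_{j+1}^2\bigm|\omega_j\big]&\le C,\\
\E\Big[\tr P_k^{-1}+\max_{l\le k}\|S_l\|^2\Bigm|\omega_j\Big]&\le C\omega_j^2 .
\end{align*}
The first bound follows from \eqref{filter}, and the bound on the trace from \eqref{trace}. To bound $S_l$, omit the term $\phi_jd_j$, whose conditional second moment is at most $C\omega_j^2$. The remaining sums form a martingale for the filtration $\F_l\vee\sigma(\omega_j)$, so Doob's inequality and \eqref{trace} apply.

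By Markov's inequality, there is $K_3$ such that the event $\mathcal G_j$ defined by
\[
\|\phi_{j+1}-\psi\omega_j\|+|d_{j+1}|\le K_3,\quad\|P_k^{-1}\|\le K_3\omega_j^2,\quad\max_{l\le k}\|S_l\|\le K_3|\omega_j|
\]
satisfies $\PP(\mathcal G_j^{\mathrm c},|\omega_j|>\sqrt k)\le\kappa_1\alpha_k$. Hence $\PP(\mathcal B_j\cap\mathcal G_j)\ge\kappa_1\alpha_k$.

On $\mathcal B_j\cap\mathcal G_j$ put $\varphi=\phi_{j+1}/\omega_j=\psi+O(k^{-1/2})$. The Sherman--Morrison formula gives, uniformly in $j\in\mathcal J_k$,
\[
\pre_{j+1}=\er_j+\frac{(jP_j)\varphi\,\big(d_{j+1}/\omega_j-\varphi^T\er_j\big)}{j/\omega_j^2+\varphi^T(jP_j)\varphi}=T_j\er_j+O(k^{-1/2}).
\]
By \eqref{out}, $\|\pre_{j+1}-c\|\ge r+r_2$ for large $k$, so $1-\lambda_{j+1}\ge r_2/(r+r_2)$. Apply Lemma \ref{memory} with $t=j+1$ and divide by $\omega_j^2$. This gives
\[
K_3\|c\|\,\|\er_k\|\ge\frac{r_2}{r+r_2}(c^T\psi)^2-O(k^{-1/2}).
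\]
Thus there is $\kappa_2>0$ such that $\|\er_k\|\ge\kappa_2$ on $\mathcal B_j\cap\mathcal G_j$, for all large $k$ and all $j\in\mathcal J_k$. This proves ii).

\emph{Step 4: counting the times.} In case i), $\PP(\mathcal B_i\cap\mathcal B_j)\le\alpha_k^2$ for $i\ne j$. Bonferroni's inequality gives
\[
\PP(\|\er_k\|\ge\kappa_2)\ge\kappa_1|\mathcal J_k|\alpha_k-(|\mathcal J_k|\alpha_k)^2 .
\]
The cardinality $|\mathcal J_k|$ is of exact order $\sqrt k$, and $\sqrt k\,\alpha_k\to0$ because $\E d^2<\infty$. This proves i).
\end{proof}

The upper and lower bounds together answer the question of the introduction.

\begin{cor}\label{main}
Let Assumptions \ref{as1}--\ref{as4} hold with $c^T\psi_d\ne0$.

i) For $0<q<p_e$, algorithm E is efficient of order $q$ if and only if $x^{q+1}\PP(|d|>x)\to0$. In particular,
\[
k\,\E\big[\er_k^E(\er_k^E)^T\big]\to\delta_d^2R^{-1}\quad\Longleftrightarrow\quad x^3\,\PP(|d|>x)\to0 .
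\]

ii) Suppose also that $c^T\psi_e\ne0$ and that the law of $e$ has support $\mathbb R$. Then algorithm E is efficient of every order $q<\min\{p_e,p_d-1\}$, while $\limsup_k\E\|\sqrt k\,\er_k^E\|^q=\infty$ for every $q>\min\{p_e,p_d-1\}$.

iii) If $d$ has Student's law with $\nu\in(2,3)$ degrees of freedom, then
\[
\E\|\er_k^E\|^2=k^{-(\nu-1)/2+o(1)},\qquad \E\|\er_k^U\|^2\sim\E\|\er_k^W\|^2\sim\frac{\delta_d^2\tr R^{-1}}k .
\]
\end{cor}

\begin{proof}
i) Sufficiency is Theorem \ref{thmE}. Conversely, efficiency of order $q$ makes $\|\sqrt k\,\er_k^E\|^q$ uniformly integrable, by Lemma \ref{ui}. Hence $k^{q/2}\PP(\|\er_k^E\|\ge\kappa)\to0$. Theorem \ref{thmL} i) gives \eqref{tail} along $x=\sqrt k$, and monotonicity of the tail gives it in general. The displayed equivalence is the case $q=2<p_e$, since convergence in distribution always holds.

ii) The first assertion follows from Theorem \ref{thmE}. If $q>p_e$, then $x^q\PP(|e|>x)$ is unbounded. If $q>p_d-1$, then $x^{q+1}\PP(|d|>x)$ is unbounded. By monotonicity, the same is true along $x=\sqrt k$, and Theorem \ref{thmL} applies.

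iii) Here $\PP(|d|>x)$ is of exact order $x^{-\nu}$, so Theorem \ref{thmL} i) gives the lower bound. For $0<q<\nu-1$, the compactness of $D$ and Theorem \ref{thmE} give $\E\|\er_k^E\|^2\le C\,\E\|\er_k^E\|^q=O(k^{-q/2})$. The statements on U and W follow from Theorem \ref{thmU}.
\end{proof}

\begin{note}
Some restriction on the dimension and on the centre is needed. If $m+n=1$, algorithms E and W coincide. If $c=0$, the Euclidean projection multiplies the error by $\lambda_k\le1$. Then $V_k\le\check V_k$, and the proof given for W applies to E. There is no restriction on the radius: enlarging the ball changes the constants but not the critical order.
\end{note}

\section{Conclusion}\label{sec4}

A correct constraint can lower the accuracy of RLS. In the setting of Corollary \ref{main} ii), Euclidean projection onto a ball reduces the critical order of moment convergence from $p_d$ to $\min\{p_e,p_d-1\}$. When $p_d<3$, it destroys the $1/k$ rate of the mean square error. The weighted projection avoids this loss. So does running the unprojected recursion and projecting only the reported estimate, since that cannot increase the error.

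Several questions are not settled here. The boundary order $q=p_e$ is open when $x^{q}\PP(|e|>x)\to0$ and \eqref{tail} holds. The lower bounds cover balls only, and do not treat other convex sets or the rule that discards an update leaving $D$ \cite{Ljung}. For algorithm W we have shown only that the critical order is at least $p_d$. Filters that are summable but not exponentially decaying also remain to be treated.

\appendix
\section*{Useful tools}
\setcounter{lem}{0}
\renewcommand{\thelem}{A.\arabic{lem}}

\begin{lem}\label{ui}
(Theorems 3.5 and 3.6 in \cite{Bil}) Let $X_k$ and $X$ be nonnegative and integrable, with $X_k\xrightarrow{d}X$. Then $\E X_k\to\E X$ if and only if $\{X_k\}$ is uniformly integrable. This holds in particular if $\sup_k\E X_k^s<\infty$ for some $s>1$.
\end{lem}

\begin{lem}\label{bern}
(Bernstein's inequality, Chapter 2 in \cite{BLM}) Let $X_i$ be independent with $\E X_i=0$, $|X_i|\le b$ and $\sum_i\E X_i^2\le v$. Then, for $x>0$,
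\[
\PP\Big(\Big|\sum_iX_i\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2(v+bx/3)}\Big).
\]
\end{lem}

\begin{lem}\label{burk}
Let $p\ge2$ and $\E|d|^p<\infty$, and let $f_l$ be $\F_{l-1}$-measurable scalars. Then
\[
\E\max_{l\le k}\Big|\sum_{i=1}^lf_id_i\Big|^p+\E\Big(\sum_{l=1}^kf_l^2d_l^2\Big)^{p/2}\le C_p\,\E|d|^p\;\E\Big(\sum_{l=1}^kf_l^2\Big)^{p/2}.
\]
\end{lem}

This follows from the inequalities of Doob, Burkholder and Rosenthal (Theorems 2.2, 2.10 and 2.12 in \cite{HH}), together with $\sum_l|f_l|^p\le(\sum_lf_l^2)^{p/2}$.

\begin{lem}\label{clt}
(Corollary 3.1 in \cite{HH}, with the Cram\'er--Wold device) Let $X_l$ be vector martingale differences for $\{\F_l\}$, with $\sup_l\E\|X_l\|^p<\infty$ for some $p>2$. If $k^{-1}\sum_{l\le k}\E[X_lX_l^T\mid\F_{l-1}]$ converges in probability to a deterministic matrix $\Xi$, then $k^{-1/2}\sum_{l\le k}X_l\xrightarrow{d}\mathcal N(0,\Xi)$.
\end{lem}

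\end{document}
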